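# A Bicriteria Approximation Scheme for Trip Covering Network Design in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the trip covering model of Körner, Mesa, Perea, Schöbel and Scholz when the fast network is chosen together with its stations. Track may be laid anywhere in the Euclidean plane at a cost proportional to its length, it need not be connected, and all stations have the same cost. An origin-destination pair is covered if access, one ride and egress together take no longer than its acceptance level. We fix the speed ratio and assume that acceptance levels are at most a fixed fraction $\beta<1$ of the direct travel times. For every fixed $\varepsilon>0$ we give a deterministic polynomial-time algorithm that exceeds the budget and the acceptance levels by a factor of at most $1+\varepsilon$ and covers at least as much demand as any design respecting both. The topology, the number of stations and the ratio between trip lengths are unrestricted. Under standard complexity assumptions, neither relaxation can be removed from this guarantee. The method extends to gradual coverage, to minimizing cost and to minimizing total travel time.

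**Keywords** Location · Covering Problem · Network Design · Approximation Scheme

## 1 Introduction

Trip covering models judge a transportation system by the journeys it wins from a competing mode. Körner et al. [13] gave this criterion a geometric form. Travelers move freely in the plane, may enter and leave a faster network at its stations, and do so if the resulting time meets an acceptance level. For a given network, they located two stations on a tree in polynomial time and treated more stations on a segment by branch & bound.

In this paper we take up the planning decision behind that model: which network should be built, and with which stations? As an example, consider two metropolitan areas with smaller towns between them. A line for the long trips can be bent to serve regional trips too, and its last kilometers can be shared with urban lines. Sharing saves money, but the detours along a long journey add up. Thus decisions at very different scales interact, and the planner must also decide which trips to serve.

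We show that this problem admits a bicriteria approximation scheme (Theorem 1). For a fixed speed ratio, and acceptance levels bounded by a fixed fraction of the direct times, a relative slack $\varepsilon$ in budget and time suffices to attain the full optimal demand in polynomial time. To our knowledge, no such guarantee was known for networks of unrestricted topology.

There is related literature in both location theory and computational geometry. Trip coverage was introduced for a single alignment in [14], and the two-station results of [13] were extended to general networks in [16]. Maximal and partial covering design on a candidate graph is treated by Benders decomposition in [6], which also reviews the heuristics. The complexity of choosing a fast subnetwork of a given graph is studied in [19]. In the plane, optimal placements are known for a single fast link [7,9], and particular network shapes are compared in [1].

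The schemes for Euclidean tours, trees and forests [2,5,18] do not control origin-destination distances. Le et al. [15] point to this obstacle in their work on Euclidean spanners. They approximate the minimum weight within a constant factor with relaxed stretch, in a setting where all pairs must be served and there are no Steiner points.

Our proof borrows shifted grids and geometric dynamic programming from [2], the removal of dense regions from Bartal, Gottlieb and Krauthgamer [3], and the idea of a light network preserving boundary distances from Klein [12]. It has two new steps. First, any design can be replaced by sparse designs of almost the same total cost so that each served trip is served within one of them. Second, the information needed about all trips crossing a suitable cut, at all scales together, fits into logarithmically many bits.

Section 2 states the problem and the main theorem. Section 3 proves the decomposition, and Section 4 gives the algorithm. Section 5 contains the lower bounds, and Section 6 presents extensions and open questions.

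## 2 Problem Formulation and Notation

We use the following data and notation. Numerical input is rational, and $\|\cdot\|$ is the Euclidean norm.

- There are $N$ origin-destination pairs, or *trips*. Trip $\tau$ goes from $A_\tau$ to $A'_\tau$ and has direct time $s_\tau=\|A_\tau-A'_\tau\|>0$.
- A *design* $Z=(\mathcal N,\mathcal X)$ consists of a finite union $\mathcal N$ of segments, the *track*, and a finite set $\mathcal X\subset\mathcal N$ of *stations*. Segments may be single points.
- The cost of $Z$ is $c(Z)=\operatorname{len}(\mathcal N)+\sigma|\mathcal X|$. The station cost $\sigma\ge0$ and the budget $B>0$ are part of the input.
- The speed factor $\alpha\in(0,1)$ is fixed. A *route* for $\tau$ goes straight to a station $X$, follows a polygonal path in $\mathcal N$, its *ride*, to a station $Y$, and goes straight to $A'_\tau$. If the ride has length $\ell$, the route takes time
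$$\|A_\tau-X\|+\alpha\ell+\|Y-A'_\tau\|.$$
The least such time is $f_\tau(Z)\in(0,\infty]$. This is the minimal overall distance of [13].
- A number $\beta\in(0,1)$ is fixed. Each trip has a nonnegative, nonincreasing *demand function* $\varphi_\tau$, with $\varphi_\tau(f)=0$ for $f>\beta s_\tau$. Its values at rational arguments are rational and computable in polynomial time.

In the *covering case*, $\varphi_\tau(f)$ equals a weight $t_\tau$ if $f\le d_\tau$ and is zero otherwise, where $d_\tau\le\beta s_\tau$ is the acceptance level. Only $d_\tau^2$ need be rational. Other demand functions describe gradual coverage, cf. [4].

**Definition 1** The demand covered by $Z$ *with tolerance* $\varepsilon\ge0$ is
$$F_\varepsilon(Z)=\sum_\tau\varphi_\tau\Big(\frac{f_\tau(Z)}{1+\varepsilon}\Big).$$
We write $F=F_0$.

**OD-pair network design problem.** Find a design $Z$ with $c(Z)\le B$ that maximizes $F(Z)$. We denote the supremum by $OPT$.

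**Theorem 1** *For fixed rational $\alpha,\beta,\varepsilon\in(0,1)$ there is a deterministic polynomial-time algorithm that returns a design $Z$ and a number $v$ with*
$$c(Z)\le(1+\varepsilon)B\qquad\text{and}\qquad F_\varepsilon(Z)\ge v\ge OPT.$$

*Remark 1* The examples in [13] use $d_\tau=0.9s_\tau$ and $d_\tau=0.98s_\tau$, but the model there allows any $d_\tau<s_\tau$. For such data, set aside the trips with $s_\tau\le(1+\varepsilon)d_\tau$, whose direct time is already within the tolerance. Theorem 1 applies to the others with $\beta=1/(1+\varepsilon)$.

We now fix the conventions for the proof. Let $\delta\le1/8$ be a power of two, sufficiently small in terms of $\alpha,\beta,\varepsilon$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\alpha$ and $\beta$. Those in $O_\delta(\cdot)$ may also depend on $\delta$.

Squares and rectangles are axis-parallel. A *cell* is a half-open dyadic square $[i2^k,(i+1)2^k)\times[j2^k,(j+1)2^k)$ with $i,j,k\in\mathbb Z$. Its *parent* is the cell of twice the side that contains it.

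Fix any design $Z^*$ with $c(Z^*)\le B$. Call $\tau$ *served* if $f_\tau(Z^*)\le\beta s_\tau$. Only served trips contribute to $F(Z^*)$, so we may assume that $Z^*$ has at most $2N$ stations. Replace $\sigma$ by $\max\{\sigma,\delta B/N\}$ and then $B$ by $(1+2\delta)B$. No cost decreases, and $Z^*$ stays feasible. After rescaling,
$$\sigma=1,\qquad B\le 2N/\delta.$$
It suffices to find a design of cost at most $(1+\varepsilon/2)B$ for these data. We may assume $B\ge1$, since otherwise no station is affordable.

Put $f^*_\tau=f_\tau(Z^*)$. Let $r_\tau$ be the power of two in $[4s_\tau/\alpha,8s_\tau/\alpha)$. The *window* $W_\tau$ is the closed square of side $2r_\tau$ centered at $A_\tau$.

**Lemma 1** *A route for $\tau$ with stations $X,Y$ and time $f$ satisfies $\|X-Y\|\ge s_\tau-f$ and*
$$f\ge\alpha s_\tau+(1-\alpha)\big(\|A_\tau-X\|+\|Y-A'_\tau\|\big).\tag{1}$$
*If $f\le(1+\beta)s_\tau/2$, then the route has length at most $r_\tau/4$ and lies in $W_\tau$, and $\|X-Y\|=\Omega(r_\tau)$.*

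*Proof* Let $a\le f$ be the total length of the two straight legs. Then $\|X-Y\|\ge s_\tau-a$, and hence $f\ge a+\alpha(s_\tau-a)$. The whole route has length at most $f/\alpha$. All assertions follow. □

We delete the trips with $(1-\beta)s_\tau>B$, which cannot be served, and keep $N$ as an upper bound on the number of trips. Then $r_\tau=O_\delta(N)$. For a served trip, a time of $f^*_\tau+O(\delta r_\tau)$ is at most $(1+O(\delta))f_\tau^*$ by (1). For small $\delta$, the last sentence of Lemma 1 applies to routes with such a time.

## 3 The Decomposition Method for an Arbitrary Design

In this section we replace $Z^*$ by sparse designs. The construction is used only in the analysis. Its intermediate designs may have countably many segments, but rides are always finite polygonal paths.

### 3.1 Replacing the contents of a cell

The first lemma is a variant, for squares, of the boundary spanner of [12], with an additional local bound on its length.

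**Lemma 2** *For every cell $D$ there is a countable union of segments $U(D)$, with $\partial D\subset U(D)\subset\overline D$, such that:*

1. *any $p,p'\in\partial D$ are joined in $U(D)$ by a polygonal path of length at most $(1+4\delta)\|p-p'\|$;*
2. *the length of $U(D)$ in any square of side $a$ is $O_\delta(a)$.*

*Proof* By scaling, let $D$ be the unit cell. For $k\ge0$, a *$k$-point* is a point of $\partial D$, other than a corner, whose coordinates are multiples of $\delta2^{-k}$. A *$k$-chord* joins two $k$-points on different sides at distance at most $3\cdot2^{-k}$. Let $U(D)$ consist of $\partial D$ and all chords.

If $p,p'$ lie on a common side, use that side. Otherwise choose $k$ with $2^{-k}\le\|p-p'\|<2^{1-k}$. Move each point along a side by at most $\delta2^{-k}$ to a $k$-point. These two $k$-points are joined by a chord, which proves the first assertion.

Each end of a $k$-chord is within $3\cdot2^{-k}$ of a corner, so there are $O(\delta^{-2})$ $k$-chords. The sum of the distances to the two sides through any corner is affine on $\overline D$, and it is at least $\delta2^{-k}$ at every $k$-point. Hence every point of a $k$-chord has distance between $\delta2^{-k}/2$ and $6\cdot2^{-k}$ from the nearest corner.

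Consider a square of side $a$. The chords with $\delta2^{-k}\le8a$ have total length $O_\delta(a)$. If any other $k$-chord meets the square, the center of the square has distance between $\delta2^{-k}/4$ and $7\cdot2^{-k}$ from the nearest corner. This leaves $O_\delta(1)$ values of $k$, each contributing $O_\delta(a)$. The boundary contributes at most $4a$. □

Let $\mathcal D$ be a finite family of disjoint cells. We obtain $Z[\mathcal D]$ from $Z^*$ by deleting all track and stations in these cells and then adding, for each $D\in\mathcal D$, the track $U(D)$ and a station at the lower left corner of $D$.

**Lemma 3** *Let $\tau$ be served, and suppose that every cell of $\mathcal D$ meeting $W_\tau$ has side at most $\delta r_\tau$. Then $Z[\mathcal D]$ has a route for $\tau$ of time at most $f^*_\tau+O(\delta r_\tau)$.*

*Proof* Take a best route in $Z^*$. If one of its stations lies in some $D\in\mathcal D$, extend the ride straight to the new station of $D$ and use that station instead. This adds time $O(\delta r_\tau)$.

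Neither end of the resulting path is interior to a cell of $\mathcal D$. Thus each maximal portion in the interior of such a cell has both ends on its boundary. Replace these portions using Lemma 2. Every other point of the path lies on the boundary of a cell of $\mathcal D$ or on undeleted track. The length, which is $O(r_\tau)$, grows by a factor of at most $1+4\delta$. □

The error in Lemma 3 does not depend on how $\mathcal D$ was obtained. We can therefore replace cells repeatedly without accumulating detours.

### 3.2 Districts

Let $L$ be the least power of two with $L\ge B$, and let $q=1+1/\delta$, an odd integer. For $\kappa\in\{0,\dots,q-1\}$, a *$\kappa$-cell* is a cell translated by $(\kappa L/q,\kappa L/q)$. Such diagonal shifts appear in [8]. For a $\kappa$-cell $H$ put
$$T(H)=\{\tau:A_\tau\in H,\ r_\tau\le\delta\operatorname{side}(H)\},$$
and let $T(\mathbb R^2)$ be the set of all trips. Note that $H'\subset H$ implies $T(H')\subset T(H)$.

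Let $\mathcal H$ consist of $\mathbb R^2$ and, for all $\kappa$, the $\kappa$-cells $H$ of side at most $L$ with $T(H)\ne\emptyset$. These squares contain an origin and have side at least $\min_\tau r_\tau$. Hence $\mathcal H$ can be listed in polynomial time.

The *measure* of a design assigns to a set the length of track in it plus the number of stations in it.

**Theorem 2** *There is a subfamily of $\mathcal H$, consisting of $\mathbb R^2$ and $\kappa$-cells for a single $\kappa$, whose members $H$ carry designs $Z_H$ with measures $\mu_H$ and have the properties below. We call these members districts. The subdistricts of $H$ are the maximal districts properly contained in $H$.*

1. *$\sum_H c(Z_H)\le(1+O(\delta))B$.*
2. *Let $\tau$ be served, and let $H$, its owner, be the smallest district with $\tau\in T(H)$. Then $Z_H$ has a route for $\tau$ of time at most $f^*_\tau+O(\delta r_\tau)$. Each $Z_H$ consists of the rides and end stations of these routes.*
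3. *For every district $H$ and every square $u$ of side $a$,*
$$\mu_H(u)+\sum_{H'\subset u}\big(\operatorname{side}(H')+1\big)=O_\delta(a+1),\tag{2}$$
*where the sum is over subdistricts of $H$.*

*Proof* The proof has five parts.

*Removing dense regions.* Start with $\mathcal D_1=\emptyset$. At step $j$, let $\mu_j$ be the measure of $Z[\mathcal D_j]$. A cell of side $a$ is *heavy* if its measure exceeds $K(a+1)$, where the constant $K\ge2$ is fixed below. Sufficiently small cells contain at most one station and less than one unit of track, so they are not heavy. If no cell is heavy, stop and put $J=j$. Otherwise choose a heavy cell $u_j$ of smallest side $a_j$.

For $0\le i\le1/\delta$, enlarge $u_j$ by $i\delta a_j$ on all four sides, keeping it half-open. The largest of these squares consists of 36 cells of side $a_j/2$, none heavy. Its measure is therefore at most $36\mu_j(u_j)$. Hence two consecutive squares $Q_j\subset Q_j^+$ satisfy
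$$\mu_j(Q_j^+)\le(1+36\delta)\mu_j(Q_j).$$
Put $h_j=\delta a_j/8$ and $g_j=\delta^2h_j$. Divide $Q_j$ into $O_\delta(1)$ cells of side $g_j$, add them to $\mathcal D_j$, and let $\mathcal D_{j+1}$ consist of the maximal cells of the resulting family.

Each of the added cells lies in some $D\in\mathcal D_{j+1}$. It now contains only track of $U(D)$ and at most one station. Outside $Q_j$, nothing is added except track on $\partial Q_j$. Lemma 2 gives
$$\mu_{j+1}(\mathbb R^2)\le\mu_j(\mathbb R^2)-\mu_j(Q_j)+O_\delta(a_j+1),$$
with a constant independent of $K$. Choose $K=O_\delta(1)$ so that the last term is at most $\delta K(a_j+1)\le\delta\mu_j(Q_j)$. Each step then lowers the total measure by at least $(1-\delta)\mu_j(Q_j)\ge1$. Thus the process stops, all $a_j$ are at most $L$, and
$$\sum_{j<J}\mu_j(Q_j^+)+\mu_J(\mathbb R^2)\le\frac{1+36\delta}{1-\delta}B.\tag{3}$$
The process does not depend on $\kappa$.

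*Defining the districts.* In the rest of this proof, distances to sets are taken in the maximum norm. The *candidates* of step $j<J$ are the $\kappa$-cells of side $h_j$ having a point within $h_j$ of $Q_j$. For a candidate $H$, let $H^+$ be its closed $\delta h_j$-neighborhood. Then $H^+\subset Q_j^+$, and $W_\tau\subset H^+$ for $\tau\in T(H)$. The only candidate of step $J$ is $H=H^+=\mathbb R^2$.

A candidate becomes a district unless it is contained in a candidate of an earlier step. Consequently, every candidate lies in a district of the same or an earlier step. Districts are nested or disjoint, and of two nested districts the smaller comes from the earlier step.

*Routes.* Let $\tau$ be served, and let $j$ be the first step having a candidate $H$ with $\tau\in T(H)$. By the preceding remarks, $H$ is a district and is the owner of $\tau$.

Suppose a cell of $\mathcal D_j$ of side greater than $\delta r_\tau$ meets $W_\tau$. It was created at a step $i<j$, so $r_\tau<g_i/\delta=\delta h_i$, and $A_\tau$ is within $h_i$ of $Q_i$. Then $\tau\in T(H')$ for a candidate $H'$ of step $i$, a contradiction.

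Lemma 3 therefore gives the required route in $Z[\mathcal D_j]$, and it lies in $W_\tau\subset H^+$. These routes define $Z_H$. In particular, $\mu_H$ is bounded by the restriction of $\mu_j$ to $H^+$.

*Cost.* Choose $\kappa$ uniformly at random. Since $L/h_j$ is a power of two and $q$ is odd, the shift modulo $h_j$ is uniform on $q$ equally spaced values. A fixed point is thus within $\delta h_j$ of a line of the shifted $h_j$-grid with probability at most $2(2\delta+1/q)\le6\delta$. In that event it lies in at most four sets $H^+$ of step $j$, and otherwise in at most one. The expected total cost of the designs of step $j$ is at most $(1+18\delta)\mu_j(Q_j^+)$. By (3), some $\kappa$ satisfies assertion 1.

*Sparsity.* Let $H$ come from step $j$. Everything counted in (2) lies in $H^+$, so if $j<J$ we may assume $a\le2h_j<a_j$. In either case no cell of side at most $a$ is heavy at step $j$. Covering by cells of side in $(a/2,a]$ shows that
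$$\mu_j(u')=O_\delta(a+1)\quad\text{for every square $u'$ of side }O_\delta(a).\tag{4}$$
This bounds $\mu_H(u)$.

Let $H'$ be a subdistrict of $H$, from step $i<j$. Assign it to the cell $D\in\mathcal D_j$ containing the center of $u_i$. This cell was created at some step $k<j$, and its side $g_k$ is at least $g_i$.

We claim that $h_k<2a_i$. Otherwise, since $H'$ is within $3a_i/2$ of the center of $u_i$, which lies in $Q_k$, it is properly contained in a candidate of step $k$. It is then properly contained in a district $H''$ of a step before $j$. As $H$ is a district, $H\not\subset H''$. Hence $H'\subsetneq H''\subsetneq H$, which is impossible for a subdistrict.

It follows that the sides of $D$ and $H'$ differ by a factor $O_\delta(1)$, and that their distance is $O_\delta(\operatorname{side}(H'))$. Subdistricts are disjoint, so only $O_\delta(1)$ of them are assigned to each $D$. Moreover $\mu_j(D)\ge\operatorname{side}(D)+1$, because $D$ contains its bottom side and its station. The cells assigned to subdistricts in $u$ are disjoint and lie in a square of side $O_\delta(a)$. Now (4) gives (2).

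Finally, discard the districts other than $\mathbb R^2$ with $T(H)=\emptyset$. They own no trips, and all districts inside them are discarded too. The three assertions remain true. □

## 4 The Dynamic Programming Method

The algorithm assembles a design from graphs of constant size. For each partial design it remembers a set of trips that may have been counted, and some claims about distances.

### 4.1 The algorithm

Let $M$ be the least power of two above $C'N^4$, where $C'=O_\delta(1)$ is sufficiently large. Let $P$ contain, for every trip $\tau$, the points whose coordinates are multiples of $r_\tau/M$ and differ from those of $A_\tau$ by at most $2r_\tau$. Let $\mathcal Q$ be the set of cells of side in $[1/M,M]$ that meet $P$. Both sets have polynomial size.

We use graphs with vertices in $P$, straight edges, and some vertices marked as stations. The *rounded length* of an edge is its length rounded up to a multiple of $1/M$. The *rounded cost* of a graph is the sum of these lengths plus the number of stations.

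**Definition 2** A *claim* is a triple $(x,y,\ell)$ with *sites* $x,y\in P\cup\mathcal Q$ and $\ell\in\{0,1/M,\dots,M\}$. The order of the sites is immaterial. The claim is *true* in a graph if there is a walk of rounded length at most $\ell$ from $x$ to $y$. Here a point stands for itself, and a cell stands for some station in it.

A set of claims *implies* $(x,y,\ell)$ if it contains a chain
$$(x_0,x_1,\ell_1),\dots,(x_{k-1},x_k,\ell_k),\qquad \ell_1+\dots+\ell_k\le\ell,$$
whose inner sites $x_1,\dots,x_{k-1}$ are points. We require that $x_0=x$ or that $x_0\subset x$ are both cells, and likewise for $x_k$ and $y$. Implication preserves truth and can be tested by shortest path computations.

An implied claim between two cells $x,y$ bounds the time of $\tau$ by
$$\sup_{X\in x}\|A_\tau-X\|+\alpha\ell+\sup_{Y\in y}\|Y-A'_\tau\|.$$
The least such bound is the time *certified* for $\tau$. It is infinite if no such claim is implied.

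Let $C=O_\delta(1)$ be a sufficiently large power of two. For a closed rectangle $R$ put $I(R)=\{\tau:W_\tau\subset\operatorname{int}R\}$.

**Definition 3** A set of trips is *admissible* if it has the form
$$\big(T(H)\cap I(R)\big)\setminus\big(T(H_1)\cup\dots\cup T(H_k)\big),\qquad H,H_1,\dots,H_k\in\mathcal H,\quad 0\le k\le C.$$
A set of claims is *admissible* if there are $V\subset P$ and $\mathcal T\subset\mathcal Q$ such that:

- $|V|\le C$, $|\mathcal T|\le C\log_2M$, and at most $C$ cells of $\mathcal T$ have their parent outside $\mathcal T$;
- all but at most $C$ claims have the form $(x,y,\ell)$, where $x\in\mathcal T$ has some side $g$, the site $y$ belongs to $V$ or is a cell of side $g$ within distance $Cg$ of $x$, and $\ell\le Cg$ is a multiple of $g/C$.

**Lemma 4** *All admissible sets can be listed in polynomial time.*

*Proof* There are $O(N^4)$ sets $I(R)$, which settles the case of trips. A set $\mathcal T$ is a forest under the parent relation. It is determined by at most $C$ roots and four bits per cell, recording which quarters of that cell belong to $\mathcal T$. Given $V$, each cell of $\mathcal T$ allows $O_\delta(1)$ claims of the stated form. Thus an admissible set of claims is described by $O_\delta(1)$ objects from lists of polynomial size, together with $O_\delta(\log M)$ bits. □

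A *state* is a triple $(S,\mathcal C,b)$, where $S$ is an admissible set of trips, $\mathcal C$ is an admissible set of claims, and $b\in[0,(1+\varepsilon/2)B]$ is a multiple of $1/M$. A *record* is a state together with a value and a graph. Records are derived by two rules.

**Rule 1.** Let $G$ have at most $C$ vertices and rounded cost $b$, and let all claims of $\mathcal C$ be true in $G$. Derive $(S,\mathcal C,b)$ with graph $G$ and value
$$\sum_{\tau\in S}\varphi_\tau\big(\hat f_\tau/(1+\varepsilon)\big),$$
where $\hat f_\tau$ is the least time of a route whose ride is a walk in $G$, using unrounded lengths.

**Rule 2.** Take records with states $(S_i,\mathcal C_i,b_i)$, values $v_i$ and graphs $G_i$, for $i=1,2$. Suppose that $S_1,S_2$ are disjoint subsets of $S$ and that $\mathcal C_1\cup\mathcal C_2$ implies all claims of $\mathcal C$. If $(S,\mathcal C,b_1+b_2)$ is a state, derive it with graph $G_1\cup G_2$ and value
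$$v_1+v_2+\sum_{\tau\in S\setminus(S_1\cup S_2)}\varphi_\tau\big(\hat f_\tau/(1+\varepsilon)\big),$$
where $\hat f_\tau$ is the time certified by $\mathcal C_1\cup\mathcal C_2$.

In computing $\hat f_\tau$, we replace Euclidean norms by rational upper estimates with relative error at most $\delta$.

**Algorithm 1 (Maximum Pair Covering Algorithm for network design)**

**Input:** *An instance, normalized as in Section 2.*

1. *List all states.*
2. *Apply Rule 1 in all possible ways. Keep a record of largest value for each state.*
3. *Apply Rule 2 in all possible ways to the records kept, again keeping the best record for each state. Repeat this step as many times as there are states.*

**Output:** *The graph $Z$ and the value $v$ of a record of largest value.*

**Lemma 5** *Algorithm 1 runs in polynomial time. Its output satisfies $c(Z)\le(1+\varepsilon/2)B$ and $F_\varepsilon(Z)\ge v$, and no derivable record has value greater than $v$.*

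*Proof* The time bound follows from Lemma 4. Each stored graph has its vertices in $P$, and each value is a sum of at most $N$ demand values.

By induction, the graph of a record costs at most $b$ and makes its claims true. Each trip contributes to the value at most once, and only if it lies in $S$. The time used for its contribution is an upper bound on its time in the graph. Hence $F_\varepsilon(Z)\ge v$.

If a state occurs twice on a branch of a derivation, all trip sets between these occurrences are equal. The records merged in between have empty trip sets, and no value is gained. That part of the derivation can be omitted. It is therefore enough to consider derivations whose height is at most the number of states. The gain in Rule 2 depends only on the states involved, so Step 3 attains the best value of such derivations. □

It remains to derive a record of value at least $F(Z^*)$.

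### 4.2 Cutting a district

Fix a district $H$ from Theorem 2. Below, "owned" means owned by $H$. Call a trip *tiny* if $r_\tau\le1/(100N)$. For a subdistrict $H'$, let $3H'$ be the concentric closed square of three times the side. It contains the windows of all trips in $T(H')$. Write $|R|$ for the longer side length of a closed rectangle $R$.

For a line $\lambda$, let $\mathcal T(R,\lambda)$ consist of the following cells. A cell of side $g\in[1/M,M]$ is included if it contains a station $X\in R$ that is an end of the ride of an owned trip $\tau$ with
$$\delta r_\tau\le g\qquad\text{and}\qquad W_\tau\cap\lambda\ne\emptyset.$$
This set contains the parent of each of its cells of side less than $M$.

**Lemma 6** *If $|R|>1$, there is a line $\lambda$, perpendicular to a longer side of $R$ and passing through its middle third, such that:*

1. *$\lambda$ avoids all vertices and stations of $Z_H$ and all windows of tiny trips;*
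2. *$\lambda\cap R$ contains $O_\delta(1)$ points of the track of $Z_H$;*
3. *only $O_\delta(1)$ subdistricts satisfy both $H'\cap R\ne\emptyset$ and $3H'\cap\lambda\ne\emptyset$;*
4. *$\mathcal T(R,\lambda)$ has $O_\delta(\log M)$ cells, of which $O_\delta(1)$ have side $M$.*

*Proof* Put $a=|R|$ and choose the position of $\lambda$ uniformly in the middle third. The tiny windows exclude positions of total length at most $1/50$. So condition 1 fails with probability at most $3/50$.

By (2), the track in $R$ has length $O_\delta(a)$. The expected number of crossings is therefore $O_\delta(1)$.

Only $O(1)$ disjoint squares of side at least $a$ meet $R$. The smaller subdistricts meeting $R$ lie in a square of side $3a$, so their sides sum to $O_\delta(a)$ by (2). Each is counted in condition 3 with probability at most $9\operatorname{side}(H')/a$. The expected count is again $O_\delta(1)$.

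We next show that, for each $g$, the expected number of cells of side $g$ in $\mathcal T(R,\lambda)$ is $O_\delta(1)$. If $g\ge\delta a$, only $O_\delta(1)$ such cells meet $R$.

Suppose $g<\delta a$, and fix such a cell $D$ meeting $R$. The positions of $\lambda$ for which $D$ is included lie in a finite union of intervals, the projections of the relevant windows. Choosing the longest intervals greedily gives a disjoint subfamily whose total length is at least one third of the length of the union. The corresponding rides lie in disjoint strips. Each occupies track of length $\Omega(r_\tau)$ by Lemma 1. All lie in the square $D^*$ obtained by enlarging $D$ by $2g/\delta$ on each side. Hence
$$\Pr[D\in\mathcal T(R,\lambda)]=O\big(\mu_H(D^*)/a\big).$$
The squares $D^*$ lie in a square of side $7a$ and cover each point $O_\delta(1)$ times. Summing and using (2) proves the assertion.

There are $O(\log M)$ values of $g$. By Markov's inequality, each of the four counts in conditions 2–4 exceeds ten times the bound on its expectation with probability at most $1/10$. Since $4/10+3/50<1$, a suitable line exists. □

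Take a square $R_0$ of side greater than 1 whose interior contains all windows and all squares $3H'$. Cut it recursively by Lemma 6 until $|R|\le1$. This gives a finite binary tree of closed rectangles, used only in the analysis. Its rectangles have aspect ratio at most 3 and satisfy $|R|>1/3$. One cut reduces $|R|$ by a factor of at most 3, and two successive cuts reduce it by a factor of at least $3/2$.

The *portals* of $R$ are the points of the track of $Z_H$ on $\partial R$. Each side of $R$ lies on $\partial R_0$ or on the cut of an ancestor, so $R$ has $O_\delta(1)$ portals.

We now simplify the track in each leaf $R$. Its *terminals* are its portals and stations, and there are $O_\delta(1)$ of them by (2). For every two terminals connected by track within $R$, choose a shortest such path. Break ties by a sufficiently small generic perturbation of the edge lengths. Two chosen paths then meet in a single subpath or not at all, so their union has $O_\delta(1)$ branch points, cf. [10]. Replace each maximal chain through nonterminal vertices of degree two by a straight edge, which lies in $R$ and is assigned to $R$.

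The resulting graph costs at most $c(Z_H)$. Every ride splits at portals into paths between terminals of leaves. Hence each owned trip has a simple path $\pi_\tau$ in the new graph that joins the same stations and is no longer than its ride. By Lemma 1, $\pi_\tau\subset W_\tau$. Delete everything that lies on no $\pi_\tau$.

A window meets $O_\delta(N^2)$ leaves, and each served trip has one owner. Thus the graphs of all districts together have $O_\delta(N^3)$ edges.

For a vertex $p$, let $r(p)$ be the least $r_\tau$ with $p\in\pi_\tau$. Round its coordinates down to multiples of $r(p)/M$, obtaining $\bar p\in P$. The rounded length of $\bar p\bar p'$ exceeds $\|p-p'\|$ by at most $(2r(p)+2r(p')+1)/M$. For sufficiently large $C'$, the *moved graphs* therefore have the following properties.

- Their total rounded cost is at most $\sum_Hc(Z_H)+O_\delta(N^4/M)\le(1+O(\delta))B$.
- The length of $\pi_\tau$ grows by $O_\delta(N^3r_\tau/M)\le\delta r_\tau$. If $\tau$ is not tiny, rounding the edge lengths adds a further $O_\delta(N^3/M)\le\delta r_\tau$.
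- An end station of $\pi_\tau$ remains in every cell of side at least $r_\tau/M$ that contained it. In particular, $\mathcal T(R,\lambda)\subset\mathcal Q$.

Below, paths and incidences refer to the graph before moving, while lengths are measured in the moved graph.

### 4.3 Deriving the record

A *piece* of $\tau$ in $R$ is a maximal subpath of $\pi_\tau$, with at least one edge, whose edges are assigned to leaves contained in $R$. Each of its ends is an end of $\pi_\tau$ or a portal of $R$. Since $\pi_\tau$ is simple, it has $O_\delta(1)$ pieces in $R$.

Let $\tau$ be owned and not tiny. Call $R$ *large for* $\tau$ if $|R|\ge r_\tau$. We define the *declared length* of a piece from the leaves upward, using a small power of two $\gamma$:

- in a leaf, start with the rounded length of the piece;
- in any other rectangle, start with the sum of the declared lengths of the pieces into which it splits in the two parts;
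- in both cases, round up to a multiple of $\gamma r_\tau$ if $R$ is large for $\tau$.

The last operation changes a value only if $R$ is a leaf or one of its parts is not large for $\tau$. In the second case, $r_\tau\le|R|<3r_\tau$. Only $O(1)$ rectangles of either kind meet $W_\tau$, because both their sides are at least $r_\tau/3$ and their interiors overlap $O(1)$ times. All these roundings together therefore add $O_\delta(\gamma r_\tau)$ to $\pi_\tau$.

Choose $\gamma$, independently of $C'$, so that this error is at most $\delta r_\tau$. Then all declared lengths are at most $r_\tau$. For large $C'$ they are multiples of $1/M$ and at most $M$.

Each piece in $R$ yields a claim with its declared length. An end of $\pi_\tau$ is represented by the cell containing it of side
$$\delta\min\{r_\tau,2^{\lfloor\log_2|R|\rfloor}\}.\tag{5}$$
Any other end $p$ is represented by $\bar p$. For large $C'$, the side (5) is at least $\max\{1,r_\tau\}/M$, so the cell contains the moved station and belongs to $\mathcal Q$.

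Suppose that an owned trip $\tau\notin I(R)$ has a piece in $R$. Its window then meets $\partial R$, and hence the cut of an ancestor. In particular, $\tau$ is not tiny. Let $\mathcal C(R)$ consist of the claims of all pieces of these trips in $R$, keeping only the least length for each pair of sites.

**Lemma 7** *The set $\mathcal C(R)$ is admissible. If $R$ is a leaf, its claims are true in the moved graph of that leaf. If $R$ has parts $R_1,R_2$, its claims are implied by $\mathcal C(R_1)\cup\mathcal C(R_2)$.*

*Proof* Let $V$ consist of the moved portals of $R$ that occur as sites. Let $\mathcal T$ be the union of the sets $\mathcal T(R',\lambda')$ for the at most four ancestor cuts that bound $R$. By Lemma 6, these sets satisfy the first condition of Definition 3.

There are $O_\delta(1)$ claims between two points. For trips for which $R$ is not large, the cells in (5) have a common side greater than $\delta|R|/2$ and meet $R$. They give only $O_\delta(1)$ further pairs of sites.

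Every remaining claim comes from a trip for which $R$ is large, and involves a cell of side $g=\delta r_\tau$. This cell lies in $\mathcal T$, since it contains an end station of $\tau$ in $R$ and $W_\tau$ meets one of the four cuts. The other site is in $V$ or is a cell of side $g$ within distance $3g/\delta$. The length is a multiple of $\gamma g/\delta$ and is at most $g/\delta$. This proves admissibility for large $C$.

Truth in a leaf follows from the construction. Otherwise, a piece in $R$ splits into pieces in $R_1$ and $R_2$, joined at point sites. Their declared lengths sum to at most its own, and their end cells are contained in its end cells. Since $\tau\notin I(R)$ implies $\tau\notin I(R_i)$, their claims, or stronger ones, are present. □

*Proof of Theorem 1* Call a record with trip set $S$ *good* if its value is at least $\sum_{\tau\in S}\varphi_\tau(f^*_\tau)$. We derive a good record with trip set $T(H)$ and no claims for each district $H$, proceeding from smaller to larger districts.

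Fix $H$ and its tree of rectangles. *Attach* each subdistrict $H'$ to the lowest rectangle whose interior contains $3H'$. Starting from $T(H)\cap I(R)$, define two sets:

- $S(R)$, by removing $T(H')$ for all subdistricts not attached at or below $R$;
- $S^0(R)$, by also removing $T(H')$ for the subdistricts attached at $R$.

Only subdistricts meeting $R$ affect these sets. For each one that is removed, either $3H'$ meets $\partial R$, or it meets the cut of $R$, or $R$ is a leaf containing $H'$. By Lemma 6 and (2), there are $O_\delta(1)$ of them. Thus both sets are admissible. So are the intermediate sets obtained by restoring the subdistricts attached at $R$ one at a time.

We derive a good record with sets $S(R)$ and $\mathcal C(R)$ by induction on the tree. We first do so with $S^0(R)$ in place of $S(R)$, distinguishing two cases.

1. Let $R$ be a leaf. Every served trip in $S^0(R)$ is owned by $H$, and its path lies in the graph of $R$. Apply Rule 1 to the moved graph of this leaf. For these trips it uses $\hat f_\tau\le f^*_\tau+O(\delta r_\tau)$.

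2. Let $R$ have parts $R_1,R_2$. The sets $S(R_1)$ and $S(R_2)$ are disjoint subsets of $S^0(R)$, so Rule 2 applies by Lemma 7. Consider a served trip $\tau\in S^0(R)\setminus(S(R_1)\cup S(R_2))$. If $\tau\in T(H')$ for a subdistrict, then $H'$ is attached at or below some $R_i$, which would give $\tau\in S(R_i)$. Hence $\tau$ is owned by $H$, and it belongs to $I(R)$ but to neither $I(R_i)$. Its whole path splits into pieces represented in $\mathcal C(R_1)\cup\mathcal C(R_2)$. Their claims form a chain between cells of side at most $\delta r_\tau$ that contain its end stations. The estimates for moved and declared lengths give $\hat f_\tau\le f^*_\tau+O(\delta r_\tau)$.

For small $\delta$, inequality (1) gives $\hat f_\tau\le(1+\varepsilon)f^*_\tau$ in both cases. Since $\varphi_\tau$ is nonincreasing, the record is good. Now use Rule 2 to merge in the good records of the subdistricts attached at $R$, keeping the claims $\mathcal C(R)$. Their trip sets are disjoint from each other and from $S^0(R)$, so we obtain a good record for $S(R)$.

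At the root, $S(R_0)=T(H)$ and $\mathcal C(R_0)=\emptyset$. This completes both inductions.

The derivation for $H=\mathbb R^2$ uses the graph of each leaf of each district once. Its cost, and every intermediate cost, is at most $(1+O(\delta))B\le(1+\varepsilon/2)B$. Its value is at least $F(Z^*)$. Algorithm 1 does not depend on $Z^*$, so Lemma 5 gives $F_\varepsilon(Z)\ge v\ge OPT$. □

## 5 Limits of Approximation

We now show that neither relaxation can be dropped from Theorem 1.

**Theorem 3** *Fix $0<\alpha\le\beta<1$ and consider the covering case.*

1. *Let $0<\varepsilon\le(1-\alpha)/(8\alpha)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a design with $c(Z)\le B$ and $F_\varepsilon(Z)\ge OPT$.*
2. *Let $\rho\ge1$ be constant. Under the Exponential Time Hypothesis, no polynomial-time algorithm always returns a design with $c(Z)\le\rho B$ and $F(Z)\ge OPT/\rho$.*

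*Proof* All trips below have $d_\tau=\alpha s_\tau$. Such a trip is covered by a straight track with stations at its two ends.

For the first assertion we reduce from the NP-complete problem Clique [11]. Given a graph on $\{1,\dots,n\}$ and $2\le k\le n$, associate with vertex $i$ the sequence of $n+1$ points
$$(2,2i),(4,2i),\dots,(2i,2i),\ (2i+1,2i+1),(2i+1,2i+3),\dots,(2i+1,2n+1).$$
The sequences are disjoint, and distinct points are at least $\sqrt2$ apart. Form a cycle on each sequence by visiting the odd positions forward and the even positions backward. Its edges have length at most 4 and become trips of weight $n^2$. For each graph edge $\{i,j\}$ with $i<j$, add a trip of weight 1 between $(2i,2j)$ and $(2i+1,2j+1)$. These points lie on cycles $j$ and $i$, respectively. Put $\sigma=4N+1$ and $B=k(n+1)\sigma+4N$.

A $k$-clique yields a feasible design covering demand
$$v_0=n^2k(n+1)+\binom k2.$$
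Conversely, a design of cost at most $B$ has at most $k(n+1)$ stations. By (1), a trip covered with tolerance $\varepsilon$ has stations within $1/2$ of both ends. At most $k(n+1)$ of our points have a station this close.

The trips of weight 1 weigh less than $n^2$ in total. So if these points span demand at least $v_0$, they span $k(n+1)$ cycle edges and must form $k$ whole cycles. The corresponding vertices then form a clique. Checking the demand spanned by these points therefore decides Clique.

For the second assertion, take an instance of Densest $k$-Subgraph with $n$ vertices and $k\ge2$. Place vertex $i$ at $(i,0)$ and make each edge a trip of weight 1. Put $\sigma=n$ and $B=(k+1)n$. The budget pays for a segment through all points and any $k$ stations, so $OPT$ is at least the number of edges of a densest $k$-subgraph.

By (1), a trip is covered only if both ends are stations. A design of cost at most $\rho B$ has at most $2\rho k$ stations. In the subgraph induced by the vertices with stations, repeatedly delete a vertex of least degree until at most $k$ remain. This retains a fraction at least $k(k-1)/(2\rho k)^2\ge1/(8\rho^2)$ of the edges. We would obtain an $8\rho^3$-approximation. However, Manurangsi [17] proved that, under the Exponential Time Hypothesis, Densest $k$-Subgraph has no polynomial-time approximation within $n^{1/(\log\log n)^c}$ for some constant $c>0$. □

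## 6 Conclusions and Extensions

We have treated the joint choice of track and stations under the trip covering criterion, for fixed $\alpha$ and $\beta$ and uniform construction costs.

- Every design can be replaced by sparse designs with almost the same total cost and almost the same times for all served trips.
- Their combination can be optimized in polynomial time with no loss of demand, given a fixed relative slack in budget and time.
- Both kinds of slack are needed for this guarantee, under the assumptions of Theorem 3.

Theorem 1 also applies to related planning problems. The second one below is a planar counterpart of the partial covering problem of [6].

**Corollary 1** *For fixed rational $\alpha,\beta,\varepsilon\in(0,1)$, each of the following can be found in polynomial time.*

1. *In the covering case, a design of cost at most $(1+\varepsilon)B$ which, operated with speed factor $(1-\varepsilon)\alpha$, covers demand at least $OPT$ at the original acceptance levels. Here $OPT$ refers to speed factor $\alpha$.*
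2. *In the covering case, given an attainable target $t>0$, a design with $F_\varepsilon(Z)\ge t$ and $c(Z)\le(1+\varepsilon)\inf\{c(Z'):F(Z')\ge t\}$.*
3. *Given weights $t_\tau\ge0$, a design of cost at most $(1+\varepsilon)B$ whose total travel time $\sum_\tau t_\tau\min\{s_\tau,f_\tau(Z)\}$ is at most $1+\varepsilon$ times that of any design of cost at most $B$.*

*Proof*

1. Apply Theorem 1 with accuracy $\eta=\varepsilon\alpha(1-\beta)/2$. A route of time at most $(1+\eta)d_\tau\le(1+\beta)s_\tau/2$ has a ride of length at least $(1-\beta)s_\tau/2$. The higher speed saves at least $\eta s_\tau\ge\eta d_\tau$.

2. The infimum lies between $2\sigma+(1-\beta)\min_\tau s_\tau$ and $\sum_\tau(2\sigma+s_\tau)$. Try budgets in a geometric progression of ratio $1+\varepsilon/3$, starting below this range and ending above it. Apply Theorem 1 with accuracy $\varepsilon/3$, and stop when $v\ge t$. This happens at the latest for the first budget above the infimum, and $(1+\varepsilon/3)^2\le1+\varepsilon$.

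3. Put $\eta=\varepsilon/3$ and $\beta'=1/(1+\eta)$. Choose rational $s'_\tau\in[\beta'^2s_\tau,\beta's_\tau]$, and let $\varphi_\tau(f)=t_\tau\max\{0,s'_\tau-f\}$. Theorem 1, with $\beta'$ and $\eta$, gives
$$\sum_\tau t_\tau\min\{s'_\tau,\beta'f_\tau(Z)\}\le\sum_\tau t_\tau\min\{s_\tau,f_\tau(Z^*)\}$$
for every feasible $Z^*$. The left side is at least $\beta'^2$ times the total travel time of $Z$. □

The exponent of the running time depends on $\alpha,\beta,\varepsilon$ and is far too large for practical use. We do not know whether it can be made independent of $\varepsilon$, or whether the budget can be met exactly if a small fraction of the demand may also be lost. The proof uses the freedom to lay track anywhere. It therefore does not cover a prescribed network as in [13], forbidden regions, or a requirement that the network be connected. Delays at stops and transfers are a further natural extension.

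## References

1. Aldous, D., Barthelemy, M.: Optimal geometry of transportation networks. Physical Review E **99**, 052303 (2019)
2. Arora, S.: Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. Journal of the ACM **45**, 753–782 (1998)
3. Bartal, Y., Gottlieb, L.A., Krauthgamer, R.: The traveling salesman problem: Low-dimensionality implies a polynomial time approximation scheme. SIAM Journal on Computing **45**, 1563–1581 (2016)
4. Berman, O., Krass, D., Drezner, Z.: The gradual covering decay location problem on a network. European Journal of Operational Research **151**, 474–480 (2003)
5. Borradaile, G., Klein, P.N., Mathieu, C.: A polynomial-time approximation scheme for Euclidean Steiner forest. ACM Transactions on Algorithms **11**(3) (2015)
6. Bucarey, V., Fortz, B., González-Blanco, N., Labbé, M., Mesa, J.A.: Benders decomposition for network design covering problems. Computers & Operations Research **137**, 105417 (2022)
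7. Cardinal, J., Collette, S., Hurtado, F., Langerman, S., Palop, B.: Optimal location of transportation devices. Computational Geometry **41** (2008)
8. Chan, T.M.: Approximate nearest neighbor queries revisited. Discrete & Computational Geometry **20**, 359–373 (1998)
9. Chen, H., Nie, X.: When speed changes where to build: Optimal placement of an optional fast connection. arXiv:2611.27177 (2026)
10. Coppersmith, D., Elkin, M.: Sparse sourcewise and pairwise distance preservers. SIAM Journal on Discrete Mathematics **20**, 463–501 (2006)
11. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103. Plenum, New York (1972)
12. Klein, P.N.: A subset spanner for planar graphs, with application to subset TSP. In: Proceedings of STOC, pp. 749–756 (2006)
13. Körner, M.C., Mesa, J.A., Perea, F., Schöbel, A., Scholz, D.: A maximum trip covering location problem with an alternative mode of transportation on tree networks and segments. TOP **22**, 227–253 (2014)
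14. Laporte, G., Mesa, J.A., Ortega, F.A., Sevillano, I.: Maximizing trip coverage in the location of a single rapid transit alignment. Annals of Operations Research **136**, 49–63 (2005)
15. Le, H., Solomon, S., Than, C., Tóth, C.D., Zhang, T.: Towards instance-optimal Euclidean spanners. In: Proceedings of FOCS (2024). arXiv:2409.08227
16. López-de-los-Mozos, M.C., Mesa, J.A., Schöbel, A.: A general approach for the location of transfer points on a network with a trip covering criterion and mixed distances. European Journal of Operational Research **260**, 108–121 (2017)
17. Manurangsi, P.: Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph. In: Proceedings of STOC, pp. 954–961 (2017)
18. Mitchell, J.S.B.: Guillotine subdivisions approximate polygonal subdivisions: A simple polynomial-time approximation scheme for geometric TSP, k-MST, and related problems. SIAM Journal on Computing **28**, 1298–1309 (1999)
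19. Schmidt, M., Schöbel, A.: Location of speed-up subnetworks. Annals of Operations Research **223**, 379–401 (2014)
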